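# Dense corners in a switching mean-field game with four or more targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the switching mean-field game of Bagagiolo and Marzufero on the network $\{0,1\}^N$ of an optimal visiting problem. All agents start from the origin and complete the tour at the final time, and the costs are symmetric in the targets. An agent pays a strictly convex function of the time between two switches, and a strictly increasing congestion cost while it waits on a node. We ask whether analytic costs give a piecewise smooth equilibrium. For $N\le3$ they do, if the congestion costs have positive derivative. For every $N\ge4$ they need not. We take the holding cost $1/(\tau-t)$, a weak affine congestion on the intermediate nodes and, at the origin, a generic analytic cost close to a steep linear one. The unique equilibrium is then Lipschitz before the final time, but its corners are dense in the whole period of the intermediate switches. A square-root cost at the origin gives an explicit example with the same behavior.

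## 1. Introduction

In an optimal visiting problem an agent must touch $N$ targets, and a string $p\in\{0,1\}^N$ records those already touched [1, 2]. Bagagiolo and Marzufero [3] keep only this string as the state. An agent reaching a node at time $t$ chooses the next node and the instant $\tau$ of the next switch. It pays a cost that depends on the crowd and blows up as $\tau-t\to0$. When the optimal switching instants are unique, they obtain piecewise constant equilibria. Otherwise they expect switching densities to appear [3, §6.1].

In the model example of [3], congestion enters through an average over the whole horizon. Here an agent pays for the crowd that it actually meets while waiting, and the population then moves in streams. Our question is whether the horizon splits into finitely many phases, on each of which the equilibrium is smooth. One would expect so: the network is finite, the data are autonomous and analytic, the coupling is strictly monotone, and each stream starts once and stops once.

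For symmetric costs the answer depends on the number of targets. Theorem 3.1 shows that, for $N\le3$ and analytic congestion costs with positive derivative, the equilibrium is analytic outside a finite set. Theorem 6.1 shows that, for every $N\ge4$, some costs of the same class give a dense set of corners. This behavior is generic in a perturbative family, with strong congestion at the origin and weak congestion elsewhere.

The mechanism is the following. When the stream leaving a node starts, the mass on that node has a corner, which is felt by the agent entering at that instant. The cost couples consecutive switches, so this agent carries the corner to all its switching instants, earlier and later. There other agents feel it, and so on. With three targets the process ends after finitely many steps. With four or more, the remaining time $r$ is transformed by two maps close to $r\mapsto2r$ and $r\mapsto3r$, and $\log2/\log3$ is irrational. Two difficulties remain. These maps are part of the unknown and are only Lipschitz, and a small perturbation could make their orbits finite. Moreover, corners of opposite signs could cancel.

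Known results for nearby models point towards regularity. In finite-state games with controlled transition rates the equilibria solve ordinary differential equations [9]. For first-order games on the line with power coupling, Cardaliaguet, Muñoz and Porretta [7] prove smoothness wherever the density is positive. Like them, we work with the ordered optimal trajectories. Dumas and Santambrogio [8] prove Lipschitz regularity in time when the agents pay for the number of their jumps, rather than for the time between them. We know of no earlier result on piecewise smoothness for the model of [3].

Several tools are borrowed. Existence and uniqueness follow the standard arguments of [6, 10], and the ordering of the agents follows [13]. The propagation of corners resembles that of breaking points in delay equations [5], although here it runs in both directions of time. Extracting vector fields from commutators, and proving density of orbits by expansion, are classical ideas in one-dimensional dynamics: see Nakai [11] and the accounts of Duminy's theorem in [4, 12].

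Section 2 sets up the game, and Section 3 treats at most three targets. Section 4 constructs the equilibrium for $N\ge4$ under weak congestion. Section 5 follows the corners, and Section 6 contains the main theorem. Appendix A proves that cancellations are generically absent.

## 2. The switching problem with congestion on the nodes

Let $N\ge2$, $n=N-1$, and let the final time be $1$. The *level* $k_p$ of a node $p\in\{0,1\}^N$ is its number of ones. A control is a pair $(\sigma,\pi)$. The path $\pi=(p_0,\dots,p_N)$ goes from $(0,\dots,0)$ to $(1,\dots,1)$, changing one zero at a time. The switching instants are
$$\sigma=(t_1,\dots,t_n)\in\Delta:=\{0<t_1<\dots<t_n<1\},\qquad t_0=0,\quad t_N=1.$$
Given the masses $\rho=(\rho_p)$, the total cost $J(\sigma,\pi,\rho)$ is the sum of the switching costs
$$C(p,p',t,\tau,\rho)=h_{k_p}(\tau-t)+\int_t^\tau g_{k_p}(\rho_p(s))\,ds.\tag{1}$$
For $k=0,\dots,n$ we assume:

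- (i) $h_k\ge0$ is analytic on $]0,+\infty[$, with $h_k'<0<h_k''$ and $h_k(0^+)=+\infty$;
- (ii) $g_k:[0,1]\to\mathbb R$ is continuous and strictly increasing.

**Remark 1.** Adding $(2-\tau+t)\max_k\|g_k\|_\infty$ to (1) changes $J$ by a constant and makes $C$ nonnegative and decreasing in $\tau$. For Lipschitz $g_k$, hypotheses (i) and (ii) of [3, §2] then hold. In [3] an agent may also finish early or leave targets unvisited. Large final penalties make such controls non-optimal, so we omit them.

**Definition 1.** For a probability measure $Q$ on the controls and $s\in[0,1[$, let $\rho_p^Q(s)$ be the probability that $p_k=p$ and $t_k\le s<t_{k+1}$, where $k=k_p$. We call $\rho^Q$ a *mean-field equilibrium* if $Q$ is concentrated on the minimizers of $J(\cdot,\rho^Q)$.

Set $H(\sigma)=\sum_{k=0}^nh_k(t_{k+1}-t_k)$. Its Hessian is positive definite and tridiagonal, with negative entries next to the diagonal. The inverse of such a matrix has only positive entries, and this remains true after adding a nonnegative diagonal matrix. Since $H$ blows up on $\partial\Delta$, the map $\nabla H:\Delta\to\mathbb R^n$ is an analytic diffeomorphism. We denote its inverse by $\Theta$.

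**Proposition 1.** *There is exactly one equilibrium $\rho$, and $\rho_p$ depends on $p$ only through $k_p$.*

*Proof.* The difference $J-H$ is uniformly bounded, so all optimal controls lie in a compact set independent of $\rho$. On the probability measures on that set, $Q\mapsto\rho^Q$ is continuous from the weak topology to $L^1$. Hence
$$\int H\,dQ+\sum_{k_p\le n}\int_0^1\!\!\int_0^{\rho_p^Q(s)}g_{k_p}(m)\,dm\,ds$$
has a minimizer $Q$. The first variation gives $\int J(\cdot,\rho^Q)\,d(Q'-Q)\ge0$ for all $Q'$, so $\rho^Q$ is an equilibrium.

Adding these inequalities for two equilibria gives
$$\sum_{k_p\le n}\int_0^1\big(g_{k_p}(\rho_p)-g_{k_p}(\tilde\rho_p)\big)(\rho_p-\tilde\rho_p)\,ds\le0.$$
Thus $\rho=\tilde\rho$, by (ii) and right continuity. Uniqueness implies invariance under permutations of the targets. ∎

Let $G_k=\sum_{k_p\ge k}\rho_p$ be the distribution function of $t_k$, so that $G_0=1$ and $G_N=0$ on $[0,1[$. For $k=k_p$ we write
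$$w_k=\tbinom Nk^{-1},\qquad m_k=G_k-G_{k+1},\qquad\rho_p=w_km_k,\qquad y_k=g_k(w_km_k).\tag{2}$$
For such masses the cost does not depend on $\pi$. Up to a constant it is
$$J(\sigma)=H(\sigma)+\sum_{k=1}^n\int_0^{t_k}(y_{k-1}-y_k)\,ds.\tag{3}$$
If the $G_k$ are continuous, then $J$ is $C^1$ and its critical points solve
$$\partial_kH(\sigma)=h_{k-1}'(t_k-t_{k-1})-h_k'(t_{k+1}-t_k)=(y_k-y_{k-1})(t_k),\qquad1\le k\le n.\tag{4}$$
Each $h_k'$ is injective, so a critical point is determined by $t_1$.

**Proposition 2.** *Let $x\mapsto\sigma(x)=(t_k(x))_k$ be a Lipschitz map from $[0,1]$ to $\Delta$ with strictly increasing components, and put $[a_k,b_k]=t_k([0,1])$. Let $U$ be an increasing homeomorphism of $[0,1]$. Define $G_k=U\circ t_k^{-1}$ on $[a_k,b_k]$, extended by $0$ on the left and by $1$ on the right. If every $\sigma(x)$ solves (4), then (2) defines the equilibrium.*

*Proof.* Choose the *label* $x$ with distribution function $U$, and choose $\pi$ uniformly and independently. This produces the masses (2). The cost $J$ is constant along the curve, and it attains its minimum at a critical point $(s_1,\dots,s_n)$. It suffices to show that $s_1\in[a_1,b_1]$, because this point then lies on the curve.

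Suppose $s_1<a_1$, and put $s_0=a_0=0$ and $s_N=a_N=1$. The function $y_{k-1}-y_k$ is nondecreasing on $[0,a_k]$, since $G_k$ is constant there. Comparing (4) at $(s_k)_k$ and at $\sigma(0)$, we get inductively $s_{k+1}-s_k<a_{k+1}-a_k$ for $k=0,\dots,n$. The sum of these inequalities reads $1<1$. The case $s_1>b_1$ is symmetric. ∎

## 3. The problem with at most three targets

**Theorem 3.1.** *Let $N\in\{2,3\}$. Assume (i), and let every $g_k$ be analytic on $[0,1]$ with $g_k'>0$. Then the equilibrium is Lipschitz on $[0,1[$ and analytic outside a finite set.*

*Proof.* Put $\gamma_k(m)=g_k(w_km)$. Let $\mu_k$ be the law of $t_k$ at the equilibrium, and let $\mathcal M\subset\Delta$ be the compact set of minimizers of (3).

*Step 1 (the agents are ordered).* Suppose that $\mu_k$ has an atom at $s$. Comparing the one-sided derivatives of (3) at a minimizer with $t_k=s$ gives $[y_{k-1}]\ge[y_k]$, where brackets denote jumps at $s$. For a maximal run $i,\dots,l$ of indices with an atom at $s$, we would get $[y_{i-1}]\ge[y_l]$. But (2) gives $[y_{i-1}]<0<[y_l]$. So there are no atoms, and (4) holds on $\mathcal M$.

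By convexity of the $h_k$, we have $J(\sigma\wedge\sigma')+J(\sigma\vee\sigma')\le J(\sigma)+J(\sigma')$. Thus $\mathcal M$ is closed under componentwise minima. Its points are determined by $t_1$, so it is totally ordered. It follows that on $\mathcal M$ the number $u=G_k(t_k)$ does not depend on $k$. By continuity of $G_1$, it takes every value in $[0,1]$.

If $N=2$, then (4) reads $H'(t_1)=\gamma_1(u)-\gamma_0(1-u)$. So $t_1$ is an analytic function of $u$ with positive derivative, and we are done. If $N=3$, then (4) reads
$$\nabla H(\sigma)=\big(\gamma_1(u-G_2(t_1))-\gamma_0(1-u),\ \ \gamma_2(u)-\gamma_1(G_1(t_2)-u)\big).\tag{5}$$

*Step 2 (Lipschitz bounds).* Take $\sigma\le\sigma'$ in $\mathcal M$ and put $I_k=[t_k,t_k']$, so that $\mu_k(I_k)=u'-u$. Subtracting the two instances of (5) gives
$$\big(\bar M(\sigma'-\sigma)\big)_k=(c_k+c_k')\,\mu_k(I_k)-c_k'\,\mu_{3-k}(I_k),\qquad k=1,2.$$
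Here $\bar M$ is an average of $D^2H$, and $c_k,c_k'$ lie between two positive constants. Taking the scalar product with $\sigma'-\sigma\ge0$ gives $|\sigma'-\sigma|\le K(u'-u)$. Hence $\mathcal M$ is a Lipschitz curve $u\mapsto\sigma(u)$, and $t_k$ maps $[0,1]$ onto an interval $[a_k,b_k]$ with inverse $G_k$.

The left-hand side above is at most $K|I_k|$, because the off-diagonal entries of $\bar M$ are negative. So there is $\theta<1$ such that
$$\mu_k(I)\le K|I|+\theta\mu_{3-k}(I)$$
for all intervals $I\subset[a_k,b_k]$, and therefore for all intervals. Summing over $k$ shows that $G_1$ and $G_2$ are Lipschitz.

*Step 3 (finite chains).* The interval $[0,1]$ is partitioned into maximal chains $u_1<\dots<u_m$ with $t_2(u_i)=t_1(u_{i+1})$. They are finite, since $t_2-t_1$ has a positive lower bound.

Discard the chains containing $0$ or $1$. Any other chain has $t_1(u_1)<a_2$ and $t_2(u_m)>b_1$, so nearby chains have the same length. Put $u_0=0$ and $u_{m+1}=1$. By (5), the $3m$ numbers $u_i$ and $\sigma^i=(t_1^i,t_2^i)=\sigma(u_i)$ solve the $3m-1$ analytic equations
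$$\begin{gathered}\nabla H(\sigma^i)=\big(\gamma_1(u_i-u_{i-1})-\gamma_0(1-u_i),\ \gamma_2(u_i)-\gamma_1(u_{i+1}-u_i)\big)\quad(1\le i\le m),\\ t_2^i=t_1^{i+1}\quad(1\le i<m).\end{gathered}\tag{6}$$

*Step 4 (nondegeneracy).* Take difference quotients with respect to $u_1$ along nearby chains. By Step 2, a subsequence converges to a vector $(\hat u,\hat\sigma)$ with positive entries, which lies in the kernel of the linearization of (6).

Let $(\dot u,\dot\sigma)$ be any vector of this kernel. Set $\lambda_i=\dot u_i/\hat u_i$ and $\xi^i=\dot\sigma^i-\lambda_i\hat\sigma^i$. The second line of (6) gives
$$\xi_2^i-\xi_1^{i+1}=(\lambda_{i+1}-\lambda_i)\,\hat t_2^{\,i}.$$
By the first line, the two components of $D^2H(\sigma^i)\xi^i$ are nonnegative multiples of $\lambda_i-\lambda_{i-1}$ and of $\lambda_i-\lambda_{i+1}$. They vanish for $i=1$ and for $i=m$, respectively. Hence
$$D^2H(\sigma^i)\,\xi^i=\big(d_i(\xi_2^{i-1}-\xi_1^i),\ d_i'(\xi_1^{i+1}-\xi_2^i)\big),\qquad d_i,d_i'\ge0,\quad d_1=d_m'=0.$$
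The $2\times2$ matrices $D^2H$ are strictly diagonally dominant. Looking at an entry of $\xi$ of largest modulus, we get $\xi=0$. So all the $\lambda_i$ coincide, and $(\hat u,\hat\sigma)$ spans the kernel.

By the implicit function theorem, $t_1$ and $t_2$ are analytic with positive derivative near each $u_i$. Only finitely many values of $u$ were discarded, so $G_1$ and $G_2$ are analytic outside a finite set. ∎

## 4. The weakly congested problem with $N\ge4$ targets

From now on we fix $N\ge4$ and $\kappa\ge144N^2$, and we take
$$h_k(s)=\frac1s\quad(0\le k\le n),\qquad g_k(\rho)=\kappa+\varepsilon\rho\quad(1\le k\le n).\tag{7}$$
Let $\mathcal A$ be the Banach space of real series $f(x)=\sum_{m\ge1}c_mx^m$ with $\|f\|=\sum2^m|c_m|<\infty$, and let $f_0(x)=\kappa x$. For $f$ near $f_0$ we consider two costs at the origin, each with its own distribution of the labels:

- **Case I:** $g_0(\rho)=\kappa-f(1-\rho)$ and $U(x)=x$.
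- **Case II:** $g_0(\rho)=\kappa-f(1-\sqrt\rho)$ and $U(x)=2x-x^2$.

For $f=f_0$ these costs are $\kappa\rho$ and $\kappa\sqrt\rho$. In Case I, $g_0$ is analytic on $[0,1]$ with $g_0'>0$. In both cases $g_0(1-U(x))=\kappa-f(x)$.

We always assume $0<\varepsilon<\varepsilon_0$ and $f\in\mathcal U:=\{\|f-f_0\|<\varepsilon_0\}$. The number $\varepsilon_0$ will be reduced finitely many times. Like the positive constants $c$ and $K$, it depends only on $N$ and $\kappa$.

With $G_k$ defined from $\sigma$ as in Proposition 2, equation (4) becomes
$$\nabla H(\sigma(x))=f(x)e_1+\varepsilon\big(D_k(t_k(x))\big)_{k=1}^n,\tag{8}$$
where $e_1=(1,0,\dots,0)$, $D_1=w_1m_1$, and $D_k=w_km_k-w_{k-1}m_{k-1}$ for $k\ge2$. Thus
$$D_k=\beta_kG_k-\sum_{|l-k|=1}w_{k\wedge l}\,G_l\tag{9}$$
with constants $\beta_k>0$. Here and below $k,l\in\{1,\dots,n\}$.

For $\varepsilon=0$ and $f=f_0$, the solution of (8) is $\sigma^0(x)=\Theta(\kappa xe_1)$. Explicitly,
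$$t_k^0(x)=1-(N-k)z,\qquad\text{where}\quad\kappa x=P(z):=\frac1{z^2}-\frac1{(1-nz)^2}.\tag{10}$$
As $x$ goes from $0$ to $1$, the number $z$ decreases from $1/N$ to a value $z_*$. The choice of $\kappa$ gives $z_*<1/(12N)$.

**Lemma 1.** *Equation (8) has a solution $\sigma$ such that*
$$c\le t_k'\le K\ \text{ a.e.},\qquad\|\sigma-\sigma^0\|_{W^{1,\infty}}\le K(\varepsilon+\|f-f_0\|).$$
*It has one-sided derivatives everywhere. For fixed $\varepsilon$, the solutions for $f$ and $\tilde f$ satisfy $\|\sigma-\tilde\sigma\|_\infty\le K\|f-\tilde f\|_\infty$, with sup norms on $[0,1]$.*

*Proof.* Let $S$ be a closed ball of $W^{1,\infty}$ centered at $\sigma^0$. We take it so small that its elements have values in a fixed compact subset of $\Delta$ and satisfy $c\le t_k'\le K$. The set $S$ is complete for the uniform distance.

On $S$ the functions $G_k$ are uniformly Lipschitz, and $\|G_k-\tilde G_k\|_\infty\le K\|\sigma-\tilde\sigma\|_\infty$. So $R[\sigma]=(D_k\circ t_k)_k$ is bounded in $W^{1,\infty}$, and it is Lipschitz in $\sigma$ for the uniform norm. The map
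$$\sigma\longmapsto\Theta(fe_1+\varepsilon R[\sigma])$$
therefore takes values within $K(\varepsilon+\|f-f_0\|)$ of $\sigma^0$ in $W^{1,\infty}$. It maps $S$ into itself and contracts the uniform distance by a factor $K\varepsilon$. Its fixed point satisfies all the stated estimates.

For a Lipschitz function $F$, let $\omega(F)$ be the supremum, over all points, of the difference between its upper and lower right Dini derivatives. This seminorm vanishes on $C^1$ functions. For strictly increasing Lipschitz $\phi$ it satisfies
$$\omega(F\circ\phi)\le\omega(F)\operatorname{Lip}\phi+\omega(\phi)\operatorname{Lip}F.$$
Also $\omega(t_k^{-1})\le c^{-2}\omega(t_k)$, so $\omega(G_k)\le K\omega(t_k)$. The fixed-point equation now gives $\max_k\omega(t_k)\le K\varepsilon\max_k\omega(t_k)$. Hence the right derivatives exist. The left ones are treated in the same way. ∎

By Proposition 2, this solution describes the equilibrium. The optimal first switching instants fill $[a_1,b_1]$, so we are in the multivalued situation of [3, §6.1]. By (10) and $z_*<1/(12N)$, consecutive streams overlap:
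$$a_k<a_{k+1}<b_k<b_{k+1},\qquad1\le k<n.\tag{11}$$

## 5. On the propagation of the corners

**Definition 2.** Two labels $x,x'\in[0,1]$ are *adjacent*, written $x\sim x'$, if $t_k(x)=t_l(x')$ for some $k,l$ with $|k-l|=1$. In words, one agent enters a level exactly when the other leaves it. A *class* is a connected component of the graph induced on $]0,1[$. For $j=0,1$, we denote by $\mathcal E_j$ the union of the classes containing a label adjacent to $j$. The equilibrium is *resonant* if some finite walk in the graph joins $1$ to $0$.

Each label has fewer than $2n$ neighbors, so $\mathcal E_0$ and $\mathcal E_1$ are countable. They are nonempty by (11).

### 5.1. The jumps of the switching rates

Let $\partial^\pm$ denote one-sided derivatives, and put
$$\delta_k(x)=\partial^+G_k(t_k(x))-\partial^-G_k(t_k(x)).$$
We say that $G_k$ has a *convex corner* at $t_k(x)$ if $\delta_k(x)>0$, and a *concave corner* if $\delta_k(x)<0$. At the two ends,
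$$\delta_k(0)=\frac{U'(0)}{\partial^+t_k(0)}>0,\qquad\delta_k(1)=-\frac{U'(1)}{\partial^-t_k(1)}.$$
The second number is negative in Case I and zero in Case II.

**Lemma 2.** *Let $x\in]0,1[$ and $1\le i\le n$. If $x\notin\mathcal E_0\cup\mathcal E_1$, then $\delta_i(x)=0$. In Case I, $\delta_i>0$ on $\mathcal E_0\setminus\mathcal E_1$ and $\delta_i<0$ on $\mathcal E_1\setminus\mathcal E_0$. In Case II, $\delta_i>0$ on all of $\mathcal E_0$.*

*Proof.* Put $s^\pm=\partial^\pm\sigma(x)$ and $M=D^2H(\sigma(x))$. Let $E^\pm$ be the diagonal matrix with entries
$$E_{kk}^\pm=\sum_{|l-k|=1}w_{k\wedge l}\,\partial^\pm G_l(t_k(x))\ge0.$$
We differentiate (8) from each side, using (9) and $G_k\circ t_k=U$. This gives
$$(M+\varepsilon E^\pm)s^\pm=f'(x)e_1+\varepsilon U'(x)(\beta_k)_k.$$
The right-hand side does not depend on the sign. Therefore
$$s^--s^+=\varepsilon(M+\varepsilon E^-)^{-1}(E^+-E^-)s^+,$$
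and the inverse matrix has positive, bounded entries. Moreover $\delta_i(x)=U'(x)(s_i^--s_i^+)/(s_i^+s_i^-)$, with $U'(x)>0$. We obtain
$$\delta_i(x)=\varepsilon\sum_{(k,l,x')}q_{ikl}(x)\,\delta_l(x'),\qquad0<q_{ikl}(x)\le K,\tag{12}$$
where the sum runs over the triples with $|k-l|=1$ and $t_k(x)=t_l(x')$.

Iterate (12), stopping whenever the label $0$ or $1$ is reached. After $L$ steps, the walks not yet stopped have total weight at most $(2nK\varepsilon)^L$, and the $\delta_l$ are bounded. So $\delta_i(x)$ is an absolutely convergent sum over the stopped walks starting at $x$. Each term is a positive multiple of some $\delta_l(0)$ or $\delta_l(1)$. A walk stopped at $j$ exists exactly when $x\in\mathcal E_j$, and the claims follow. ∎

### 5.2. The density of the classes

**Lemma 3.** *In both cases, every class is dense in $[0,1]$.*

*Proof.* All limits in this proof are taken as $(\varepsilon,f)\to(0,f_0)$.

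*Step 1 (two maps).* We replace the label $x\in]0,1[$ by the coordinate $r=1-t_n(x)$. It ranges over an open interval $\mathcal R$, whose endpoints tend to $z_*$ and $1/N$. Since $n\ge3$, we can define the increasing maps
$$A(r)=1-t_{n-1}(x),\qquad B(r)=1-t_{n-2}(x).$$
If $A(r)\in\mathcal R$, then $r$ and $A(r)$ are adjacent. If $B(r)\in\mathcal R$, the instant $t_{n-2}(x)$ lies in $]a_n,b_{n-2}[\ \subset\ ]a_{n-1},b_{n-1}[$. Then $r$ and $B(r)$ have a common neighbor in $\mathcal R$.

Call a composition of $A^{\pm1}$ and $B^{\pm1}$ *admissible* at $r$ if all the points it visits lie in $\mathcal R$. This is an open condition on $r$, and an admissible composition keeps each point in its class.

*Step 2 (first-order expansion).* The last two components of (8) do not contain $f$. They read
$$(A-r)^{-2}=r^{-2}-\varepsilon D_n(1-r),\qquad(B-A)^{-2}=(A-r)^{-2}-\varepsilon D_{n-1}(1-A).$$
Let $\Gamma=U(P/\kappa)$ on $[z_*,1/N]$, extended by $1$ on the left and by $0$ on the right. By (10) and Lemma 1, $G_k(1-r)$ tends to $\Gamma(r/(N-k))$. The convergence holds in $W^{1,\infty}$ on compact intervals avoiding the two points where the formula for the limit changes. Hence
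$$A(r)=2r+\varepsilon A_1(r)+o(\varepsilon),\qquad B(r)=3r+\varepsilon B_1(r)+o(\varepsilon)\tag{13}$$
in $W^{1,\infty}$, on compact subintervals of $]z_*,1/N[$ avoiding a finite set. By (9),
$$\begin{aligned}A_1(r)&=\tfrac12r^3\big[\beta_n\Gamma(r)-w_{n-1}\Gamma(r/2)\big],\\ B_1(r)&=2A_1(r)+\tfrac12r^3\big[\beta_{n-1}\Gamma(r)-w_{n-1}\Gamma(2r)-w_{n-2}\Gamma(2r/3)\big].\end{aligned}$$
The functions $A_1$ and $B_1$ are smooth on those intervals. So, on slightly smaller intervals, the expansions (13) can be composed and inverted with remainders $o(\varepsilon)$ in $W^{1,\infty}$.

*Step 3 (two independent commutators).* Set $\Phi_1=A^{-1}B^{-1}AB$ and $\Phi_2=A^{-1}\Phi_1A$. Starting from $r$, they visit only points close to $r,2r,3r,4r,6r,12r$. They are therefore admissible on a small compact interval $I_0\subset\ ]z_*,1/(12N)[$. We choose $I_0$ away from the finitely many points where (13) fails along the way, or where one of the terms $\Gamma(\lambda r)$, $\Gamma(2\lambda r)$ below changes formula. On $I_0$ we have $\Phi_j(r)=r+\varepsilon V_j(r)+o(\varepsilon)$, with
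$$6V_1(r)=2B_1(r)+A_1(3r)-3A_1(r)-B_1(2r),\qquad V_2(r)=\tfrac12V_1(2r).$$
Thus $V_1(r)=r^3\sum_\lambda c_\lambda\Gamma(\lambda r)$, with finitely many $\lambda\in]0,4]$. The value $\lambda=4$ comes only from $B_1(2r)$, and $c_4=\frac23w_{n-1}\ne0$.

On $I_0$, each term $\Gamma(\lambda r)$ is either constant or equal to the rational function $U(P(\lambda r)/\kappa)$, whose only positive pole is $1/(n\lambda)$. The second alternative holds for $\Gamma(4r)$ and $\Gamma(8r)$, since $4r,8r\in]z_*,1/N[$. So $V_1$ and $V_2$ agree on $I_0$ with rational functions whose smallest positive poles are $1/(4n)$ and $1/(8n)$. In particular they are linearly independent. Being analytic, they have nonzero Wronskian at some interior point $r^*$ of $I_0$.

The vectors $(V_j(r^*),V_j'(r^*))$, $j=1,2$, generate a lattice of $\mathbb R^2$, which meets every open quadrant. So there are integer combinations $W_\pm$ of $V_1,V_2$, and a small $\eta>0$, such that
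$$\pm W_\pm>0\quad\text{and}\quad W_\pm'>0\qquad\text{on }I:=[r^*-2\eta,r^*+2\eta]\subset\operatorname{int}I_0.$$
These choices do not depend on $\varepsilon$ or $f$. The corresponding products of powers of $\Phi_1$ and $\Phi_2$ have the form $\Phi_\pm(r)=r+\varepsilon W_\pm(r)+o(\varepsilon)$. For small $\varepsilon_0$ they are admissible on $I$ and satisfy there
$$\Phi_\pm'\ge1+c\varepsilon\ \text{ a.e.},\qquad0<\pm(\Phi_\pm(r)-r)<\eta.\tag{14}$$

*Step 4 (density at the scale $\eta$).* We claim that, for small $\varepsilon_0$, any $r\in\mathcal R$ can be sent by an admissible composition into any given open subinterval of $I$ of length $\eta$.

Since $\eta$ is small, we can fix $r_0>z_*$ with $I\subset\ ]r_0,6r_0[$ and $6r_0<1/N$. We have $3/2\le A(r)/r\le3$ on $\mathcal R$. So iterating $A$ or $A^{-1}$ brings any point of $\mathcal R$ into $[r_0,6r_0[$.

On this interval, consider the map equal to $2r$ for $r<3r_0$ and to $r/3$ otherwise. In the variable $\log r$ it is the irrational rotation by $\log2$ modulo $\log6$. Hence there is $L$ such that, within $L$ steps, every orbit meets the middle third of every subinterval of $I$ of length $\eta$. The maps $A$ and $B$ converge uniformly to $2r$ and $3r$. So the corresponding compositions of $A$ and $B^{-1}$ prove the claim.

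*Step 5 (expansion of a gap).* Suppose that a class $\mathcal C$ misses an open subinterval of $\mathcal R$. By Step 4, it also misses an interval $[r,r+\ell]$ with $|r-r^*|\le\eta$ and $0<\ell\le\eta$.

Apply $\Phi_+$ to this interval if $r\le r^*$, and $\Phi_-$ otherwise. The image still misses $\mathcal C$. By (14), its left endpoint is still within $\eta$ of $r^*$, and its length is at least $(1+c\varepsilon)\ell$. After finitely many steps the length exceeds $\eta$. Then $\mathcal C$ misses a subinterval of $I$ of length $\eta$, which contradicts Step 4 applied to a point of $\mathcal C$. ∎

## 6. On the set of the corners of the equilibrium

**Theorem 6.1.** *Let $N\ge4$ and $\kappa\ge144N^2$. There are $\varepsilon_0>0$ and an open ball $\mathcal U\subset\mathcal A$, centered at $f_0(x)=\kappa x$, such that the following holds for the costs (7) and every $\varepsilon\in]0,\varepsilon_0[$.*

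*For every $f\in\mathcal U$, in Cases I and II, the unique equilibrium $\rho$ is Lipschitz on $[0,1[$ and constant on $[0,a_1]$ and on $[b_n,1[$. It has one-sided derivatives everywhere and is differentiable outside a countable set. Moreover:*

*(a) Let $g_0(\rho)=\kappa-f(1-\rho)$. For $f$ in a dense $G_\delta$ subset of $\mathcal U$, depending on $\varepsilon$, the convex corners and the concave corners of $G_k$ are both dense in $[a_k,b_k]$, for each $k=1,\dots,n$.*

*(b) Let $g_0(\rho)=\kappa-f(1-\sqrt\rho)$. For every $f\in\mathcal U$, and in particular for $g_0(\rho)=\kappa\sqrt\rho$, the convex corners of $G_k$ are dense in $[a_k,b_k]$, for each $k=1,\dots,n$.*

*In (a) and (b), $\rho$ fails to be differentiable on a dense subset of $[a_1,b_n]$.*

*Proof.* The first assertions follow from Propositions 1 and 2 and Lemmas 1 and 2. By Lemma 3, the nonempty sets $\mathcal E_0$ and $\mathcal E_1$ are dense. Lemma 2 then gives (b).

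By Lemma 4 in Appendix A, the equilibrium of Case I is non-resonant for $f$ in a dense $G_\delta$ set. For such $f$ we have $\mathcal E_0\cap\mathcal E_1=\emptyset$, and Lemma 2 gives (a).

Finally, each $G_k$ is a sum of components of $\rho$, and the intervals $[a_k,b_k]$ cover $[a_1,b_n]$ by (11). ∎

The costs in (a) satisfy the hypotheses on $h_k$ and $g_k$ in Theorem 3.1. Within that class of symmetric analytic costs, four is therefore the least number of targets for which piecewise smoothness can fail.

**Remark 2.** By (12), a label at graph distance $d$ from $\{0,1\}$ has jumps of size at most $K(K\varepsilon)^d$. So only finitely many corners exceed any given size.

**Remark 3.** We do not know whether the exactly linear cost $g_0(\rho)=\kappa\rho$ has the property in (a). By Lemmas 2 and 3, only a resonance could prevent it. Strong congestion on all the nodes with $N\ge4$, and non-symmetric costs, are not covered by our results.

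## Appendix A. On the genericity of non-resonance

**Lemma 4.** *In Case I, for each $\varepsilon\in]0,\varepsilon_0[$, the equilibrium is non-resonant for all $f$ in a dense $G_\delta$ subset of $\mathcal U$.*

*Proof.* A walk $1=x_0,x_1,\dots,x_L=0$ comes with instants
$$s_i=t_{k_i}(x_{i-1})=t_{l_i}(x_i),\qquad|k_i-l_i|=1.$$
We call $(k_i,l_i)_{i\le L}$ its *type*. There are finitely many types of each length. By Lemma 1 and compactness, the set of $f$ for which a given type is realized by such a walk is closed in $\mathcal U$.

Let $O_L$ be the open set of those $f$ with no walk from $1$ to $0$ of length at most $L$. Then $O_0=\mathcal U$. By Baire's theorem, it is enough to approximate any $f\in O_{L-1}\setminus O_L$ by elements of $O_L$.

We use $\tilde f(x)=f(x)+\lambda x^m$, first choosing $m$ large and then letting $\lambda\downarrow0$. The types of length at most $L$ not realized for $f$ remain unrealized for small $\lambda$. So it suffices to show that each realized type of length $L$ disappears, for all large $m$ and then all small $\lambda$.

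*Step 1 (the perturbation is localized).* Put $e(x)=|\tilde\sigma(x)-\sigma(x)|$. By Lemma 1, $e\le K\lambda$ independently of $m$. The entries of $D\Theta$ have a positive lower bound on bounded sets, so (8) at $x=1$ gives
$$\tilde t_k(1)-t_k(1)\ge(2c-K\varepsilon)\lambda\ge c\lambda\qquad\text{for every }k.\tag{15}$$
Define
$$e_m(x)=\limsup_{\lambda\downarrow0}\frac{e(x)}\lambda,\qquad e_\infty(x)=\limsup_{m\to\infty}e_m(x)\le K.$$
Consider $\tilde G_l(\tilde t_k(x))-G_l(t_k(x))$ for $|k-l|=1$. If $t_k(x)\notin[a_l,b_l]$, it vanishes for small $\lambda$. If $t_k(x)=t_l(x')$, then $G_l(t_k(x))=x'=\tilde G_l(\tilde t_l(x'))$, so its modulus is at most $K(e(x)+e(x'))$.

We insert this in (8) and (9), and absorb the term $K\varepsilon e(x)$ in the left-hand side. We get
$$e_m(x)\le Kx^m+K\varepsilon\max_{x'\sim x}e_m(x').$$
For $x<1$ the first term tends to zero as $m\to\infty$. By induction on $d$, there is $K_1$ such that
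$$e_\infty(x)\le K_1(K_1\varepsilon)^d\qquad\text{if }x\text{ has graph distance at least }d\text{ from }1.\tag{16}$$

*Step 2 (the walk breaks).* Let $x_0,\dots,x_L$ realize the given type for $f$. Since $f\in O_{L-1}$, the label $x_i$ has distance exactly $i$ from $1$.

Suppose that the same type is realized for $\tilde f$, with labels $\tilde x_i$ and instants $\tilde s_i$. Put $\zeta_i=|\tilde s_i-s_i|$. Then $\zeta_1\ge c\lambda$ by (15), and $\zeta_L\le e(x_L)$. For $1\le i<L$, the bounds on $\tilde t_k'$ give
$$c|\tilde x_i-x_i|\le\zeta_{i+1}+e(x_i),\qquad\zeta_i\le K|\tilde x_i-x_i|+e(x_i).$$
Hence $\zeta_i\le K_2(\zeta_{i+1}+e(x_i))$ for some $K_2\ge1$, and so
$$c\lambda\le\sum_{i=1}^LK_2^i\,e(x_i).$$
If this happens along a sequence $\lambda\downarrow0$, then $c\le\sum_{i=1}^LK_2^ie_m(x_i)$. By (16), the upper limit of this sum as $m\to\infty$ is at most $K_1\sum_{i\ge1}(K_1K_2\varepsilon)^i$. This is less than $c$ if $\varepsilon_0$ is small, independently of $L$. So, for all large $m$, the type is not realized when $\lambda>0$ is small. ∎
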